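# Relating Checkpoint Budgets to Failure Probabilities: The Minimax Error of Smooth Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the composite convex finite-sum problem in unrestricted dimension, with known component smoothness constants $L_1,\dots,L_n$ and a known bound $R$ on the norm of a solution. Suppose that component $i$ may be queried $N_i$ times and that the method may fail with probability $\delta\in[0,1/4]$. We prove that, up to universal constant factors, the best achievable error is the largest value of $\frac{R^2}{n}\sum_{i\in S}L_i/N_i^2$ over sets $S$ that are singletons or satisfy $\sum_{i\in S}N_i\le\ln(1/\delta)$. The lower bound holds for all budgets and all randomized algorithms. The upper bound holds for all budgets when $\delta=0$, and for budgets $N_i\ge C\ln^2(2n)$ otherwise. We also determine the total oracle complexity for arbitrary $L_i$ and every such $\delta$, up to constant factors and an additive $\mathcal O(n\log\log n)$ term, which is absent when $\delta=0$. In particular, the deterministic complexity is governed by $(\sum_iL_i^{1/3})^{3/2}$. The lower bounds use one instance on which the difficulties of all time scales add up. The upper bounds use accelerated methods in which each component has its own checkpoint rate.

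**Keywords:** finite-sum optimization, oracle complexity, variance reduction, gradient sliding, high-probability bounds

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x)+\psi(x),\tag{1}$$

where $f_i$ is convex and $L_i$-smooth, and $\psi$ is a known convex regularizer. Cost is measured in calls to the incremental first-order oracle (IFO) [1]. We write $R$ for a bound on the norm of a solution and $\epsilon$ for the target accuracy. We put $\bar L=\frac1n\sum_iL_i$ and $\kappa=\bar LR^2/\epsilon$.

FISTA [2] solves (1) with $\mathcal O(n+n\sqrt\kappa)$ calls. Variance reduction (VR) methods such as SVRG [3] compute all component gradients only at occasional checkpoints, and use random samples in between. Katyusha [4] and Varag [5] accelerate this scheme and reach $\tilde{\mathcal O}(n+\sqrt{n\kappa})$. For equal $L_i$, VRADA [6] and RECAPP [7] reach $\mathcal O(n\log\log n+\sqrt{n\kappa})$. In the same case, Woodworth and Srebro [8] proved the lower bounds $\Omega(n\sqrt\kappa)$ for deterministic methods and $\Omega(n+\sqrt{n\kappa})$ for randomized ones.

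These VR guarantees hold in expectation. Repetition gives failure probability $\delta$ at $\mathcal O(\log(1/\delta))$ times the cost. See [9, 10] for other approaches to high-probability bounds.

When the $L_i$ differ, it is natural to query the components at different rates. Rates proportional to $\sqrt{L_i}$ are familiar from accelerated coordinate descent [11, 12]. For two summands, gradient sliding [13] is deterministic and queries each one about as often as if it were alone. Further separations of oracle costs appear in [14]. Sliding extends recursively to more summands, with constants that grow with their number [15]. A multi-timescale version for distributed problems is given in [16].

Our starting point is the work of Liu, Guo and Han [17], who tie the checkpoint probability of a loopless method [18] to its momentum parameters. For $\alpha\in(0,1]$ and batch size one, their method has expected error $\mathcal O(T^{-1-\alpha})$ after $T$ iterations and $\mathcal O(T^\alpha)$ checkpoints. They conclude that stronger acceleration must be paid for with more variance reduction. That conclusion concerns one family of methods, with one checkpoint shared by all components.

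We ask what the price is for *every* method. How often must each component be visited to support a given accuracy at a given reliability? Our contributions are as follows.

- For $\delta\in[0,1/4]$, the minimax error with at most $N_i$ calls to $f_i$ is of order
$$\frac{R^2}{n}\max\Big\{\sum_{i\in S}\frac{L_i}{N_i^2}\ :\ |S|=1\ \text{ or }\ \sum_{i\in S}N_i\le\ln\frac1\delta\Big\}.\tag{2}$$
For $\delta>0$, the upper bound assumes $N_i\ge C\ln^2(2n)$.
- We determine the total IFO complexity for all $L_i$, all $\delta\in[0,1/4]$ and all $\kappa>2$, including for methods that allocate their calls adaptively. The bounds match up to constants and, when $\delta>0$, an additive $\mathcal O(n\log\log n)$.
- We show that deterministic sliding over $n$ summands must lose a factor of order $\sqrt n$, however widely their smoothness constants are separated. This factor is attained.

Section 2 fixes the model and Section 3 describes the algorithms. Section 4 states and discusses the results, and Section 5 concludes. The main proofs are in the appendices.

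## 2 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants whose values may change. We assume the following throughout.

**A1** Problem (1) has a solution $x^*$ with $\|x^*\|\le R$.

**A2** Each $f_i:\mathbb R^d\to\mathbb R$ has an $L_i$-Lipschitz gradient, where $L_i>0$.

**A3** Each $f_i$ is convex.

**A4** The function $\psi$ is proper, closed and convex, and its proximal operator is available.

An IFO call $(i,x)$ returns $(f_i(x),\nabla f_i(x))$. An algorithm knows $L_1,\dots,L_n,R,\psi$. Its calls and its output $\hat x$ are arbitrary measurable functions of earlier answers and private randomness. It is *$(\epsilon,\delta)$-accurate* if $\Pr[F(\hat x)-F(x^*)>\epsilon]\le\delta$ on every instance in every dimension.

For $N=(N_1,\dots,N_n)$, let $\mathcal E(N,\delta)$ be the infimum of the $\epsilon$ for which some $(\epsilon,\delta)$-accurate algorithm never calls $f_i$ more than $N_i$ times. Let $C_{\rm comp}(\epsilon,\delta)$ be the least worst-case total number of calls of an $(\epsilon,\delta)$-accurate algorithm. Put

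$$\kappa_i=\frac{L_iR^2}{n\epsilon},\qquad \kappa=\sum_i\kappa_i,\qquad \ell=\ln\frac1\delta,$$

with $\ell=\infty$ when $\delta=0$.

**Normalization.** In the algorithms, lemmas and proofs we rescale $x$ by $R$, rescale $F$ by $\epsilon$, and absorb $1/n$ into the components. Then $F=\sum_if_i+\psi$, each $f_i$ is $\kappa_i$-smooth, and $\|x^*\|\le1$. When no accuracy is prescribed, we take $\epsilon=1$ as the unit.

Let $e_i=\kappa_i/N_i^2$, and write $e(S)$, $N(S)$ and $\kappa(S)$ for sums over $S\subseteq[n]$. A set $S$ is *admissible* if $|S|=1$ or $N(S)\le\ell$. Define

$$\mathcal K(N,\ell)=\max\{e(S):S\text{ admissible}\}.$$

With the unit $\epsilon=1$, this is (2).

## 3 The Multi-Rate Acceleration Framework

Both algorithms maintain a fast iterate $z$ and a weighted average $w$ of its past values, with total weight $A$. The run is divided into $N_i$ *windows* for component $i$. At the start of a window, that component records the current pair $(A,w)$ as its checkpoint. If the window is planned to add weight $\alpha$, the component is then represented by

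$$\phi_i(z)=\frac{A+\alpha}{\alpha}f_i\Big(\frac{Aw+\alpha z}{A+\alpha}\Big)-\frac A\alpha f_i(w).\tag{3}$$

This is the checkpoint coupling of [4, 19], applied separately to each component. One IFO call evaluates $\nabla\phi_i$.

The deterministic method runs on a clock $s\in[0,1]$, with $A(s)=s^2$ and $A(s)w(s)=\int_0^sz\,dA$.

> **Algorithm 1 (deterministic method).** The windows of component $i$ are $[k/N_i,(k+1)/N_i)$ for $0\le k<N_i$. Set $\omega_i=4e_i$ and $w(0)=0$.
>
> 1. When a window of $i$ begins, let $\alpha_i$ be its $dA$-measure. Let $p_i$ be the $dA$-average of $z$ over the previous window of $i$, or $0$ for the first window. Compute $g_i=\nabla\phi_i(p_i)$.
> 2. Until the next window of any component begins, hold
> $$z=\arg\min_x\Big\{\psi(x)+\sum_i\Big(\langle g_i,x\rangle+\frac{\omega_i}{2\alpha_i}\|x-p_i\|^2\Big)\Big\}.$$
> 3. Return $w(1)$.

Anchoring proximal terms at averages over several time scales follows the idea of [16].

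The randomized method works in phases. A phase takes powers of two $N_1,\dots,N_n,\ell\ge1$, a point $w_0$, and a bound $\Delta\ge F(w_0)-F(x^*)$. Let $\mathcal K=\mathcal K(N,\ell)$, and let $\theta\in(0,1)$ be a small universal constant. Choose a power of two $T\ge\max\{\ell,\sum_iN_i\}$ and set

$$A_0=\frac1\Delta,\qquad B=\sqrt{\frac{\theta A_0}{4\mathcal K}},\qquad a=\frac BT,\qquad q_i=\frac{N_i}T,$$

$$\alpha_i=\frac B{N_i},\qquad \beta_i=\frac{\kappa_i\alpha_i}{A_0},\qquad\gamma_i=\alpha_i\beta_i=\frac{\theta e_i}{4\mathcal K}.$$

Component $i$ is *light* if $\gamma_i\le\theta N_i/\ell$, and *heavy* otherwise. Draw $i_1,\dots,i_T$ independently with $\Pr[i_t=i]=q_i$, and let $i_t=0$ with the remaining probability.

A *block* is a dyadic subinterval of $[T]$ of length $\tau T$, where $\tau\in\{1,1/2,\dots,1/\ell\}$. Its radius is $r=8\sqrt\tau$. The $\ell$ shortest blocks are *leaves*. The children of a leaf are its steps, and the children of any other block are its two halves.

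The windows of $i$ are the $N_i$ dyadic intervals of length $T/N_i$. Each window is *owned* by the smallest block containing it. That block has relative length $\tau_i=1/\min\{N_i,\ell\}$ and radius $r_i=8\sqrt{\tau_i}$.

> **Algorithm 2 (one randomized phase).** The state is $(A,W,z)$, with $w=W/A$. Start from $(A_0,A_0w_0,0)$, with step weights $\lambda_t=0$. Run Block$([T])$ and return $w$.
>
> **Block$(\nu)$**, with radius $r$:
>
> 1. Save $(A^\circ,W^\circ,p)=(A,W,z)$. The point $p$ is the *anchor* of $\nu$.
> 2. Run the children in order. Stop early once a child leaves $\|z-p\|>r$. In a leaf, also stop once the sum of its $\sigma_t$ exceeds $r^2$.
> 3. *(Audit.)* For each window $I$ owned by $\nu$, say of component $i$, let $\lambda_I=\sum_{t\in I}\lambda_t$. If $\lambda_I>0$, draw $s\in I$ with probability $\lambda_s/\lambda_I$ and evaluate $\zeta_{i,s}$. Set
> $$M=\sum_{(i,I)}\Big(\alpha_i\sum_{t\in I}\lambda_t\chi_{i,t}\zeta_{i,t}-a\lambda_I\zeta_{i,s}\Big).$$
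> 4. If $\|M\|>r$, set $\rho=0$. Otherwise set $\rho=1/2$ if $\|z-p\|>r$, and $\rho=1$ if not.
> 5. Set $(A,W)\leftarrow(1-\rho)(A^\circ,W^\circ)+\rho(A,W)$ and $z\leftarrow p+\rho(z+M-p)$. Multiply $\lambda_t$ by $\rho$ for all $t\in\nu$.
>
> **Step$(t)$:**
>
> 1. For each window beginning at $t$, say of component $i$, define $\phi_i$ by (3) with $\alpha=\alpha_i$. Let $p$ be the anchor of its owner. Let $v_i$ be the projection of $\nabla f_i(w)$ onto the ball with center $\nabla\phi_i(p)$ and radius $4\beta_ir_i$.
> 2. Write $z_t=z$ and $\zeta_{i,t}=\nabla\phi_i(z_t)-v_i$. This vector is evaluated only when needed.
> 3. *Probe* $i=i_t$ if it is light, it has been probed fewer than $3N_i+\lceil\ln n\rceil$ times, and there have been fewer than $3\sum_jN_j$ probes in total. Let $\chi_{i,t}$ indicate that $i$ is probed at step $t$.
> 4. Compute
> $$z_t^+=\operatorname{prox}_{a\psi}\Big(z_t-\sum_i(av_i+\chi_{i,t}\alpha_i\zeta_{i,t})\Big),\qquad\sigma_t=\sum_i\chi_{i,t}\frac{\alpha_i\|\zeta_{i,t}\|^2}{2\beta_i}.$$
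> 5. Set $(A,W,z)\leftarrow(A+a,\,W+az_t^+,\,z_t^+)$ and $\lambda_t=1$.

The probes are SVRG corrections. The audit replaces their accumulated effect by the slope of a true affine minorant. As a result, sampling noise is multiplied by the small radius of a block instead of the distance to $x^*$.

A block that moves far is kept with half weight, and the resulting decrease in potential pays for the lost time. This step is related to the momentum damping of [20] and to the ball intersections of [21].

## 4 Main Results and Related Discussions

The following two lemmas give the guarantees of the algorithms, in normalized units.

**Lemma 1.** *For any positive integers $N_i$, Algorithm 1 calls $f_i$ exactly $N_i$ times and returns $w$ with $F(w)-F(x^*)\le2\sum_i\kappa_i/N_i^2$.*

**Lemma 2.** *There is a universal $\theta>0$ with the following property. Algorithm 2 makes at most $6N_i+\lceil\ln n\rceil$ calls to $f_i$, and at most $6\sum_iN_i$ calls in total. If $F(w_0)-F(x^*)\le\Delta$, then with probability at least $1-e^{-\ell}$ its output satisfies*

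$$F(w)-F(x^*)\le4\sqrt{\Delta\,\mathcal K(N,\ell)/\theta}.$$

Algorithm 1 followed by $\mathcal O(\log\log(4n))$ phases therefore reaches error $\mathcal O(\mathcal K)$. A square-root recursion of this kind also underlies [6, 7]. Our main theorem shows that no algorithm does better.

**Theorem 1.** *Assume A1–A4. Let $N_1,\dots,N_n$ be positive integers, let $\delta\in[0,1/4]$, and let $\mathcal K$ be the quantity (2). Then:*

1. *$\mathcal E(N,\delta)\ge c\,\mathcal K$, even for instances with $\psi=0$.*
2. *If $\delta=0$, then $\mathcal E(N,0)\le2\mathcal K$, by a deterministic algorithm.*
3. *If $\min_iN_i\ge C\ln^2(2n)$, then $\mathcal E(N,\delta)\le C\mathcal K$.*

Formula (2) is a knapsack problem. On an event of probability about $e^{-N_i}$, randomizing the calls to $f_i$ is of no help, and this adds $e_i$ to the error. The worst instance chooses the most harmful components whose combined probability is still at least $\delta$.

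The theorem also describes how far checkpoint frequency limits momentum. The ratio $\gamma_i=\kappa_i\alpha_i^2/A_0$ measures the momentum accumulated between two checkpoints of component $i$. At constant confidence, the optimal error corresponds to keeping $\max_i\gamma_i$ bounded. A sure guarantee corresponds to bounding $\sum_i\gamma_i$. In between, the sum over each admissible set is what matters.

The next theorem limits only the total number of calls. Its lower bound needs an additional argument, because an algorithm can now concentrate on the components that it finds difficult.

**Theorem 2.** *Assume A1–A4, $\kappa>2$ and $\delta\in[0,1/4]$. Put $P=\sum_i\kappa_i^{1/3}$ and*

$$Q=n+\sum_{i=1}^n\sqrt{\kappa_i}+\min\big\{\ell^{1/3}P,\ P^{3/2}\big\}.$$

*Then $cQ\le C_{\rm comp}(\epsilon,\delta)\le C\big(Q+n\ln\ln(4n)\big)$. Moreover, $C_{\rm comp}(\epsilon,0)=\Theta(n+P^{3/2})$, and this order is attained deterministically.*

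The term $\sum_i\sqrt{\kappa_i}$ is the one expected from [11, 12]. Reliability depends on a different statistic of the smoothness constants, namely the sum of their cube roots. For equal constants,

$$Q=n+\sqrt{n\kappa}+\min\{(n^2\kappa\ell)^{1/3},\,n\sqrt\kappa\},$$

which connects the two bounds of [8].

For $\kappa_i=\kappa_1i^{-b}$ with $b>1$, we have $\kappa=\Theta(\kappa_1)$. FISTA and Katyusha then have leading terms $n\sqrt\kappa$ and $\sqrt{n\kappa}$. Theorem 2 gives the following optimal orders, apart from the additive terms in $n$.

| $b$ | $\delta=1/4$ | $\delta=0$ |
|---|---|---|
| $5/2$ | $\sqrt\kappa$ | $n^{1/4}\sqrt\kappa$ |
| $3$ | $\sqrt\kappa$ | $(\log n)^{3/2}\sqrt\kappa$ |
| $4$ | $\sqrt\kappa$ | $\sqrt\kappa$ |

Finally, Theorem 1 determines how far gradient sliding can be taken.

**Corollary 1.** *Assume A1–A4 and $\kappa_i\ge1$ for all $i$. Allow $N_i=\lceil\Gamma\sqrt{\kappa_i}\rceil$ calls to $f_i$, where $\Gamma\ge1$. A deterministic method needs $\Gamma\ge c\sqrt n$ to guarantee accuracy $\epsilon$, and $\Gamma=\sqrt{2n}$ suffices. If all $\kappa_i\ge\ln^4(2n)$, then $\Gamma=C$ suffices for failure probability $1/4$.*

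*Proof.* Here $1/(4\Gamma^2)\le e_i\le1/\Gamma^2$. All sets are admissible when $\delta=0$. Among nonempty sets, only singletons are admissible when $\delta=1/4$. Apply Theorem 1. ∎

## 5 Conclusion

The trade-off between component visits, acceleration and reliability is described by formula (2). For $\delta=0$ the description is complete up to universal constants. For $\delta>0$, we have not determined the minimax error when some budget is below $C\ln^2(2n)$, and our total complexity bounds differ by an additive $\mathcal O(n\log\log n)$.

The results concern oracle calls. The constants of Algorithm 2 are large, and we make no claim about its practical performance.

## Appendix A. Proof of Lemma 1

We first record the properties of (3).

**Lemma 3.** *Let $f$ be convex and $\kappa_0$-smooth, and define $\phi$ by (3) with $A\ge0$ and $\alpha>0$. Then $\phi$ is convex and $\frac{\kappa_0\alpha}{A+\alpha}$-smooth, and for all $x,z$,*

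$$\phi(z)+\langle\nabla\phi(z),x-z\rangle+\frac A{2\kappa_0\alpha}\|\nabla\phi(z)-\nabla f(w)\|^2\le f(x).\tag{4}$$

*If $A>0$, $a_t\ge0$, $\sum_ta_t\le\alpha$ and $(A',A'w')=(A,Aw)+\sum_ta_t(1,z_t)$, then*

$$A'f(w')-Af(w)\le\sum_ta_t\phi(z_t).\tag{5}$$

*Proof.* Let $y=(Aw+\alpha z)/(A+\alpha)$. Then $\nabla\phi(z)=\nabla f(y)=:g$, which gives the first claim. By convexity and [22, Theorem 2.1.5],

$$f(x)\ge f(y)+\langle g,x-y\rangle,\qquad f(w)\ge f(y)+\langle g,w-y\rangle+\tfrac1{2\kappa_0}\|g-\nabla f(w)\|^2.$$

Adding these with weights $\alpha$ and $A$ gives (4).

The pair $(A',A'w')$ is a convex combination of the pairs $(A+\alpha,Aw+\alpha z_t)$, with weights $a_t/\alpha$, and of $(A,Aw)$. The function $(A,W)\mapsto Af(W/A)$ is convex, so (5) follows. ∎

Consider a window $I$ of component $i$ in Algorithm 1, with data $\alpha,p,g$. Let $p^+$ be the $dA$-average of $z$ on $I$. The increment of $Af_i(w)$ over $I$ equals $\alpha\phi_i(p^+)$.

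For the window indexed by $k$, we have $\alpha^2/(A+\alpha)=(2k+1)^2/((k+1)N_i)^2\le4/N_i^2$. Smoothness and (4) therefore give

$$\alpha\phi_i(p^+)\le\alpha f_i(x^*)+\int_I\langle g,z-x^*\rangle\,dA+\frac{\omega_i}2\|p^+-p\|^2.\tag{6}$$

At every time, the optimality of $z$ gives

$$\psi(z)-\psi(x^*)+\sum_i\langle g_i,z-x^*\rangle\le\sum_i\frac{\omega_i}{2\alpha_i}\big(\|p_i-x^*\|^2-\|z-x^*\|^2-\|z-p_i\|^2\big).$$

Integrate against $dA$. By Jensen's inequality, the window $I$ contributes at most

$$\frac{\omega_i}2\big(\|p-x^*\|^2-\|p^+-x^*\|^2-\|p^+-p\|^2\big)$$

to the right side. Add (6) over all windows and use $\psi(w(1))\le\int\psi(z)\,dA$. The distances telescope, leaving $F(w(1))-F(x^*)\le\frac12\sum_i\omega_i\|x^*\|^2\le2\sum_ie_i$. ∎

## Appendix B. Proof of Lemma 2

Each window costs at most three calls: two when it opens and one in its audit. Together with the caps on probes, this gives the call counts. In this appendix, the constants $C$ do not depend on $\theta$, and sums over $t$ range over executed steps.

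### B.1 Preliminary estimates

Every $S\subseteq[n]$ satisfies

$$e(S)\le\big(1+2N(S)/\ell\big)\,\mathcal K(N,\ell).\tag{7}$$

To see this, scan $S$ and start a new part whenever the next element would take the budget of the current nonempty part above $\ell$. Each part is admissible. Any two consecutive parts have total budget above $\ell$, so there are at most $1+2N(S)/\ell$ parts. This argument applies to all positive $N_i$ and $\ell$.

A heavy component has $e_i>4\mathcal KN_i/\ell$, and hence $N_i<\ell$. Applying (7) to the set $S$ of heavy components gives $e(S)\le\mathcal K+e(S)/2$, so $e(S)\le2\mathcal K$. Consequently

$$\gamma_i\le\frac\theta4\ \text{ for all }i,\qquad \gamma_ir_i^2\le\frac{64\theta}\ell\ \text{ for light }i,\qquad\sum_{i\text{ heavy}}N_i\gamma_ir_i^2\le32\theta.\tag{8}$$

A child is started only within distance $r$ of its parent's anchor. Hence every step $t$ in a block with anchor $p$ and radius $r$ satisfies $\|z_t-p\|\le r\sum_{k\ge0}2^{-k/2}\le4r$.

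Write $\phi_{i,t}$ for the function of the window of $i$ that contains $t$. It is $\beta_i$-smooth because $A\ge A_0$. So $\nabla\phi_{i,t}(z_t)$ lies in the ball used to define $v_i$. Projections are nonexpansive, and therefore

$$\|\zeta_{i,t}\|\le8\beta_ir_i,\qquad\|\zeta_{i,t}\|\le\|\nabla\phi_{i,t}(z_t)-\nabla f_i(w)\|,\tag{9}$$

where $w$ is the checkpoint of that window. Define the affine functions

$$k_{i,t}(x)=\frac{\|\zeta_{i,t}\|^2}{2\beta_i}+\langle\zeta_{i,t},x-z_t\rangle,\qquad h_{i,t}(x)=\phi_{i,t}(z_t)+\langle v_i,x-z_t\rangle+k_{i,t}(x),$$

$$\tilde h_{i,t}=h_{i,t}+(\chi_{i,t}/q_i-1)\,k_{i,t}.$$

By (4) and (9), $h_{i,t}\le f_i$ everywhere.

For a block $\nu$ with anchor $p$ and radius $r$, give affine functions the Hilbert norm $\|h\|_\nu^2=h(p)^2+r^2\|\nabla h\|^2$. For steps $s,t$ in a window of $i$ owned by $\nu$,

$$\|k_{i,t}\|_\nu\le9r\|\zeta_{i,t}\|,\qquad\|h_{i,t}-h_{i,s}\|_\nu\le17r\big(\|\zeta_{i,t}\|+\|\zeta_{i,s}\|\big).\tag{10}$$

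The first bound follows from $|k_{i,t}(p)|\le8r\|\zeta_{i,t}\|$. For the second, the convex function $\phi_i-\langle v_i,\cdot\rangle$ has gradients $\zeta_{i,t}$ and $\zeta_{i,s}$ at $z_t$ and $z_s$. These points are at most $8r$ apart, so its two values differ by at most $8r\max\{\|\zeta_{i,t}\|,\|\zeta_{i,s}\|\}$.

### B.2 A pathwise inequality

Using the weights at the time of the audit of $\nu$, define

$$Z_\nu=a\sum_{(i,I)\text{ owned by }\nu}\Big(\sum_{t\in I}\lambda_t\tilde h_{i,t}-\lambda_Ih_{i,s}\Big).$$

Since $a=q_i\alpha_i$, its gradient is the vector $M$ of that audit. Also put

$$\xi_t=\sum_i(\chi_{i,t}-q_i)\alpha_i\zeta_{i,t},\qquad E_\nu=\sum_{t\in\nu}\|\xi_t\|^2+2\sum_{\nu'\subseteq\nu}\|Z_{\nu'}\|_{\nu'},$$

where blocks that are never entered contribute zero. Write $V(z)=\frac12\|z-x^*\|^2$.

**One step.** The vector subtracted inside the proximal operator is $G_t=a\sum_i\nabla\phi_{i,t}(z_t)+\xi_t$. The optimality of $z_t^+$ gives

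$$\langle G_t,z_t^+-x^*\rangle+a\psi(z_t^+)-a\psi(x^*)\le V(z_t)-V(z_t^+)-\tfrac12\|z_t^+-z_t\|^2.$$

The function $a\sum_i\phi_{i,t}$ has smoothness at most $\sum_iq_i\gamma_i\le1/2$. Also $\langle\xi_t,z_t-z_t^+\rangle\le\|\xi_t\|^2+\frac14\|z_t^+-z_t\|^2$, and

$$a\sum_i\tilde h_{i,t}(x^*)=a\sum_i\phi_{i,t}(z_t)+\langle G_t,x^*-z_t\rangle+\sigma_t.$$

Combining these facts gives

$$a\Big[\psi(z_t^+)-\psi(x^*)+\sum_i\big(\phi_{i,t}(z_t^+)-\tilde h_{i,t}(x^*)\big)\Big]\le V(z_t)-V(z_t^+)+\|\xi_t\|^2-\sigma_t.\tag{11}$$

**One block.** Suppose that a block $\nu$ of relative length $\tau$ takes $(A,w,p)$ to $(A',w',z')$. With the weights $\lambda_t$ at its exit, let

$$\begin{aligned}\mathcal L_\nu={}&\sum_{i:\tau_i\le\tau}\big[A'f_i(w')-Af_i(w)-(A'-A)f_i(x^*)\big]\\&+a\sum_{t\in\nu}\lambda_t\Big[\psi(z_t^+)-\psi(x^*)+\sum_{i:\tau_i>\tau}\big(\phi_{i,t}(z_t^+)-\tilde h_{i,t}(x^*)\big)\Big].\end{aligned}$$

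We prove by induction from the leaves that

$$\mathcal L_\nu\le V(p)-V(z')+4\Big(\frac{A'-A}B-\tau\Big)+E_\nu.\tag{12}$$

Note that $0\le A'-A\le\tau B$.

Let $z$ be the iterate before the audit, and put $D=z-p$. Sum (11) or (12) over the children that ran. The right side has the form $V(p)-V(z)+\eta$, with $\eta\le E^-:=E_\nu-2\|Z_\nu\|_\nu$.

If $\rho=1$, then either all children ran, or $\nu$ is a leaf with $\sum_t\sigma_t>r^2\ge4\tau$. In both cases we have the stronger bound $\eta\le4\big((A'-A)/B-\tau\big)+E^-$.

Next, apply (5) and $h_{i,s}\le f_i$ to each window owned by $\nu$. This turns the terms with $\tau_i=\tau$ into terms of the first sum, at the cost of adding $Z_\nu(x^*)$ to the right side. That side is now

$$\langle D+M,x^*-p\rangle-\tfrac12\|D\|^2+Z_\nu(p)+\eta.$$

As a function of $\rho$, $\mathcal L_\nu$ is convex and vanishes at $0$. So it is at most $\rho$ times the last expression. Since $z'=p+\rho(D+M)$,

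$$\mathcal L_\nu\le V(p)-V(z')+\underbrace{\tfrac{\rho^2}2\|D+M\|^2-\tfrac\rho2\|D\|^2}_{=:Y}+\rho\big(Z_\nu(p)+\eta\big).$$

There are three cases.

- If $\rho=1$, then $\|D\|,\|M\|\le r$, so $Y\le\frac32r\|M\|$.
- If $\rho=1/2$, then $\|M\|\le r<\|D\|$, so $Y\le-\frac1{16}\|D\|^2+\frac38\|M\|^2\le-4\tau+r\|M\|$.
- If $\rho=0$, then $\|M\|>r$, so $Y=0\le-4\tau+r\|M\|$.

Since $|Z_\nu(p)|+\frac32r\|M\|\le2\|Z_\nu\|_\nu$, (12) holds in each case.

**The whole phase.** Let $E=E_{[T]}$ and $y=(A'-A_0)/B\in[0,1]$. At the root, (12) and the convexity of $\psi$ give

$$0\le A'\big(F(w')-F(x^*)\big)\le A_0\Delta+\tfrac12+4(y-1)+E.$$

If $E\le1/2$, the right side is at most $4y-2$. Then $y\ge1/2$, and the final error is at most

$$\frac{4y-2}{yB}\le\frac2B=4\sqrt{\Delta\mathcal K/\theta}.$$

It remains to prove $\Pr[E>1/2]\le e^{-\ell}$.

### B.3 Concentration

**The caps.** Let $J$ count the draws of light components that are not probed because of a cap. Let $n_i$ count the occurrences of $i$ among $i_1,\dots,i_T$. Then $J\le J_1+J_2$, where

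$$J_1=\sum_i(n_i-3N_i-\ln n)_+,\qquad J_2=\Big(\sum_in_i-3\sum_iN_i\Big)_+.$$

For every $S$, we have $\mathbb E\exp(\sum_{i\in S}n_i)\le\exp((e-1)N(S))$. Thus $\mathbb Ee^{J_1}\le\sum_Sn^{-|S|}\le e$ and $\mathbb Ee^{J_2}\le2$. It follows that $J_1+J_2\le8\ell$, except with probability at most $5e^{-4\ell}$.

**Fixing the decisions.** Prescribe a value $\rho\in\{0,1/2,1\}$ for each of the $2\ell-1$ blocks, and run the algorithm with these values. Couple all such runs by using the same $i_t$, and one independent uniform variable per window for its audit. The actual run coincides with one of these $3^{2\ell-1}$ runs.

In a prescribed run, (8)–(10) still hold. Moreover, the weight that an executed step will have in each audit is fixed in advance. We now analyze one prescribed run.

**The variance.** Let $\sigma_t^\circ$ be the value that $\sigma_t$ would take if the caps were ignored at step $t$. Its conditional mean given the past is

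$$\bar\sigma_t=\sum_{i\text{ light}}\frac{a\|\zeta_{i,t}\|^2}{2\beta_i}.$$

By (8) and (9), $\sigma_t^\circ\le1/\ell$ for small $\theta$. The stopping rule in the leaves then gives $\sum_t\sigma_t\le65$, and so $\sum_t\sigma_t^\circ\le65+J/\ell$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\ell\sum_t(\bar\sigma_t/2-\sigma_t^\circ)\big)$ is a supermartingale. Outside an event of probability $e^{-5\ell}$, the condition $J\le8\ell$ therefore implies

$$\sum_t\bar\sigma_t\le156.\tag{13}$$

By Jensen's inequality, $\|\xi_t\|^2\le2\sum_i(\chi_{i,t}+q_i)\alpha_i^2\|\zeta_{i,t}\|^2$. Light components contribute at most $4\theta(\sigma_t+\bar\sigma_t)$. Heavy components contribute at most $C\theta$ over the entire phase, by (8) and (9). Under (13), we thus have $\sum_t\|\xi_t\|^2\le C\theta$.

**The audits.** Define $Z_\nu^\circ$ from $Z_\nu$ by omitting the heavy components and replacing $\chi_{i,t}$ by $\mathbf 1[i_t=i]$. Each heavy window, and each draw counted by $J$, changes it by at most $C\gamma_ir_i^2$ in norm. Hence $\sum_\nu\|Z_\nu-Z_\nu^\circ\|_\nu\le C\theta$ when $J\le8\ell$.

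The family $(Z_\nu^\circ)$ is built from martingale increments of two kinds.

- Step $t$ contributes $a\lambda_t(\mathbf 1[i_t=i]/q_i-1)k_{i,t}$ for each light $i$, where $\lambda_t$ is the weight in the relevant audit.
- The audit draw of a light window contributes $a\sum_{t\in I}\lambda_t(h_{i,t}-h_{i,s})$.

For one random draw, let $U$ be the sum over blocks of the norms of its increments. Let $\mathbb E'$ denote expectation conditional on the past. By (8)–(10), $U\le C\theta/\ell$, and

$$\mathbb E'U^2\le\frac{C\theta}\ell\,\bar\sigma_t\quad\text{for a step},\qquad\mathbb E'U^2\le\frac{C\theta}\ell\sum_{t\in I}\frac{a\|\zeta_{i,t}\|^2}{2\beta_i}\quad\text{for an audit draw}.$$

Under (13), $\sum\mathbb E'U^2\le C\theta/\ell$.

Let $b=100\ell$, and consider $\Psi=\sum_\nu(1+b^2\|Z_\nu^\circ\|_\nu^2)^{1/2}$ along the partial sums. Initially $\Psi\le2\ell$. The function $x\mapsto(1+\|x\|^2)^{1/2}$ is $1$-Lipschitz and $1$-smooth. So one draw increases $\Psi$ by at most $X+b^2U^2/2$, where $\mathbb E'X=0$ and $|X|\le bU$.

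For small $\theta$ we have $bU\le1$. Using $e^x\le1+x+x^2$ for $x\le3/2$, we find that $\exp(\Psi-3b^2\sum\mathbb E'U^2)$ is a supermartingale. Outside another event of probability $e^{-5\ell}$, (13) therefore gives

$$100\ell\sum_\nu\|Z_\nu^\circ\|_\nu\le\Psi\le7\ell+C\theta\ell.$$

Altogether $E\le0.14+C\theta\le1/2$ for small $\theta$. A union bound over the prescribed runs gives

$$\Pr[E>1/2]\le5e^{-4\ell}+2\cdot3^{2\ell-1}e^{-5\ell}\le e^{-\ell}.\qquad∎$$

## Appendix C. Constructing the Hard Instances

We hide coordinates by a random rotation and a small tolerance, as in [8]. The new feature is that all groups of components act on the same coordinates, each at its own time scale.

### C.1 Epochs and segments

Fix disjoint groups $G_j\subseteq[n]$ and positive numbers $\Lambda_j,\mu_j$, with $\Lambda_{j+1}\ge2\Lambda_j$. Components outside the groups will be zero. Put

$$\Xi=\sum_j\Lambda_j^{1/3}\mu_j^{2/3}.$$

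An *epoch rule* divides the calls to each group, online, into epochs numbered $0,1,\dots$. It uses only the indices called and its own random seed. Each epoch, including the last unfinished one, is assigned a set $H\subseteq G_j$ of *holders* with $\kappa(H)\ge\Lambda_j$. This set is determined when the epoch or the run ends. No holder may be called during the epoch, except by the call that ends it.

Call the end of an epoch an *event*, and number all events chronologically as $1,\dots,m$. Let $t_{j,1}<\dots<t_{j,b_j}$ be the events of group $j$. Set $t_{j,0}=1$ and $t_{j,b_j+1}=m+1$. The *segment* of its epoch $k$ is the integer interval

$$I_{j,k}=[t_{j,k},t_{j,k+1}],\qquad0\le k\le b_j.$$

Give an event $t$ of group $j$ the mass $m_t=\mu_j$, and set $m_{m+1}=\sum_j\mu_j$. The total mass is

$$\mathcal M=\sum_j\mu_j(b_j+1).$$

**Lemma 4.** *For any real numbers $y_t$ and $c_{j,k}$ with $y_{m+1}=0$ and $c_{j,0}=1$,*

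$$\mathcal D:=\sum_j\Lambda_j\sum_{k=0}^{b_j}\sum_{t\in I_{j,k}}m_t(y_t-c_{j,k})^2\ \ge\ \frac{\Xi^3}{324\,\mathcal M}.$$

*Proof.* Write $\mathcal D=\sum_tm_tV_t$, where $V_t=\sum_{(j,k):t\in I_{j,k}}\Lambda_j(y_t-c_{j,k})^2$. Set $c_{j,b_j+1}=0$. Regard $c_{j,0},\dots,c_{j,b_j+1}$ as a walk from $1$ to $0$, whose $k$th move occurs at time $t_{j,k}$.

The positions of walk $j$ cut $(0,1)$ into open *gaps*. For $s$ in a gap, let $g_j(s)$ be the length of that gap, and let $d_j(s)$ be the distance from $s$ to the nearest position.

Any $k$ gaps separate the positions into $k+1$ nonempty parts, all of which the walk visits. So at least $k$ different moves cross one or more of these gaps. By Hall's marriage theorem, we can assign to the gaps distinct moves that cross them.

Fix $s$ in a gap of walk $j$, and let $t$ be the time of the assigned move. Let $D$ be the larger of the distances from $y_t$ to the two ends of that move. Then $|s-y_t|\le D$ and $d_j(s)\le D$. Group $j$ contributes at least $\Lambda_jD^2$ to $V_t$. This includes the case $t=m+1$, because $y_{m+1}=0$.

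For $h<j$, let $c_h$ be the position belonging to a segment of group $h$ that contains $t$. Then $d_h(s)\le D+|y_t-c_h|$. Since $\sum_{h<j}\Lambda_h\le\Lambda_j$,

$$\sum_{h\le j}\Lambda_hd_h(s)^2\le3\Lambda_jD^2+2\sum_{h<j}\Lambda_h(y_t-c_h)^2\le3V_t.$$

For $\lambda>0$, define $U_j(s)=\lambda+\frac13\sum_{h\le j}\Lambda_hd_h(s)^2$, so that $U_0=\lambda$. Averaging over each gap and summing over the assigned moves gives

$$\mathcal D+\lambda\mathcal M=\sum_j\mu_j\sum_{k=1}^{b_j+1}(V_{t_{j,k}}+\lambda)\ge\int_0^1\sum_j\frac{\mu_jU_j(s)}{g_j(s)}\,ds.$$

For almost every $s$,

$$\sum_j\frac{\Lambda_jd_j^2}{U_j^2}\le3\sum_j\Big(\frac1{U_{j-1}}-\frac1{U_j}\Big)\le\frac3\lambda.$$

Hölder's inequality now yields

$$\sum_j\Lambda_j^{1/3}\mu_j^{2/3}\Big(\frac{d_j}{g_j}\Big)^{2/3}\le\Big(\sum_j\frac{\mu_jU_j}{g_j}\Big)^{2/3}\Big(\frac3\lambda\Big)^{1/3}.$$

We have $\int_0^1(d_j/g_j)^{2/3}ds=\frac35\,2^{-2/3}\ge\frac13$. Integrating and applying Jensen's inequality gives $\Xi^3/27\le3(\mathcal D+\lambda\mathcal M)^2/\lambda$. The infimum of the right side over $\lambda$ is $12\mathcal D\mathcal M$. ∎

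### C.2 From segments to functions

A *pattern* consists of the sequence of group labels of the events and all the holder sets. Given a pattern, orthonormal vectors $u_t$ and a tolerance $\eta>0$, define

$$\varrho_{j,k}(x)=\min_c\Big(\sum_{t\in I_{j,k}}\big(\langle u_t,x\rangle-c\sqrt{m_t}\big)^2\Big)^{1/2},$$

where $c=1$ is imposed when $k=0$. For $i\in G_j$ and $o\in\{0,1\}$, let

$$X_i^o=\{x:\|x\|\le2,\ \varrho_{j,k}(x)\le\eta\text{ for every epoch }k\equiv o\ (\mathrm{mod}\ 2)\text{ held by }i\},$$

$$f_i(x)=\frac{\kappa_i}4\big(\operatorname{dist}^2(x,X_i^0)+\operatorname{dist}^2(x,X_i^1)\big),\qquad\psi=0.$$

Suppose $\mathcal M\le1$. Then $x^*=\sum_t\sqrt{m_t}\,u_t$ has norm at most one and lies in all of these closed convex sets. Each $f_i$ is convex and $\kappa_i$-smooth, and $F(x^*)=0$.

Given an algorithm, *simulate* it as follows. At each call, first update the epochs. Then answer using the formulas above, keeping only the constraints of completed epochs. Stop if $\mathcal M$ exceeds one.

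**Lemma 5.** *Suppose that the algorithm makes at most $T$ calls to the groups. Take $\eta$ small and then $d$ large, depending only on $T$ and the $\Lambda_j,\mu_j$. Let $u_1,\dots,u_{T+1}$ be a uniformly random orthonormal frame in $\mathbb R^d$. With probability at least $\Pr[\mathcal M\le1]-1/8$, the following all hold: $\mathcal M\le1$, every simulated answer is correct for the instance defined by the final pattern, and $F(\hat x)\ge\Xi^3/3000$.*

*Proof.* An answer is determined by two projections. It is correct if each computed projection $x'$ also satisfies the constraints that were omitted. We claim that these constraints have $k\ge1$ and involve only frame vectors not yet needed to compute $x'$.

If the call does not end an epoch, the called component does not hold the current epoch. All its omitted segments begin at future events, so the claim holds.

Suppose instead that the call ends epoch $k$ and creates event $t$. The only omitted segment of this group that contains $t$ is $I_{j,k+1}$. The projection for that parity uses only segments ending before $t$. It can therefore be computed before $u_t$ is revealed. The other projection is computed after $u_t$ is revealed, and its omitted segments begin later. This proves the claim.

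Conditional on the past, the unrevealed vectors form a uniform frame in the orthogonal complement of the revealed ones. Since $\|x'\|\le2$,

$$\mathbb E\sum_{t\text{ unrevealed}}\langle u_t,x'\rangle^2\le\frac{4(T+1)}{d-T}.$$

We may assume $\|\hat x\|\le2$, since projecting onto that ball increases no $f_i$. For large $d$, with probability at least $7/8$, the sum above is at most $\eta^2$ for all computed projections and for $\hat x$. On this event the omitted constraints hold with $c=0$, and $|\langle u_{m+1},\hat x\rangle|\le\eta$.

Let $\bar x$ be $\hat x$ with its $u_{m+1}$-coordinate removed. Segments of one group and one parity are disjoint, and each $\varrho_{j,k}$ is $1$-Lipschitz in its own coordinates. Hence

$$F(\hat x)\ge\frac14\sum_{j,k}\Lambda_j\big(\varrho_{j,k}(\bar x)-2\eta\big)_+^2\ge\frac18\sum_{j,k}\Lambda_j\varrho_{j,k}(\bar x)^2-\eta^2(T+1)\sum_j\Lambda_j.$$

Apply Lemma 4 with $y_t=\langle u_t,\bar x\rangle/\sqrt{m_t}$. The first term on the right is at least $\Xi^3/2592$, which suffices for small $\eta$. ∎

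We use two further observations.

**Counting.** Suppose that, given the seed of the epoch rule, each pattern with $\mathcal M\le1$ is specified by one of at most $\Pi$ codes. Split the event in Lemma 5 according to the code, and average over the frame and the seed. This produces one *fixed* instance on which the algorithm has error at least $\Xi^3/3000$ with probability at least

$$\big(\Pr[\mathcal M\le1]-1/8\big)/\Pi.\tag{14}$$

**Thinning.** Given finitely many positive numbers $\Lambda_g$ indexed by integers, keep those $g$ for which $2^{-g}\Lambda_g$ exceeds all its earlier values. Successive kept values of $\Lambda_g$ at least double. If $g$ is discarded and $h$ is the last kept index before it, then $4^{-g}\Lambda_g\le2^{h-g}\,4^{-h}\Lambda_h$. So thinning retains at least half of $\sum_g4^{-g}\Lambda_g$.

## Appendix D. Proof of Theorem 1

**Lower bound.** Let $S$ attain $\mathcal K(N,\ell/16)$. By (7), $e(S)\ge\mathcal K(N,\ell)/33$; for $\ell=\infty$ this is immediate. Form the nonempty groups

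$$G_g=\{i\in S:2^g\le N_i<2^{g+1}\},\qquad\Lambda_g=\kappa(G_g)/2,$$

and thin them. Over the kept groups, $\Sigma:=\sum_g4^{-g}\Lambda_g\ge e(S)/4$.

End an epoch of $G_g$ as soon as the distinct members called in it have total smoothness at least $\Lambda_g$. Its holders are the members not called before the ending call. For the unfinished epoch, they are the members not called in it. Since $\sum_{i\in G_g}\kappa_iN_i\le2^{g+1}\kappa(G_g)$, we have $b_g\le4\cdot2^g$.

Choose $\mu_g=8^{-g}\Lambda_g/(5\Sigma)$. Then $\mathcal M\le1$ always, and $\Xi^3=\Sigma/25$. The error in Lemma 5 is at least $c_0e(S)$, where $c_0=1/300000$.

If $S=\{i\}$, pad the algorithm so that it calls $f_i$ exactly $N_i$ times. There is then only one pattern, and (14) is $7/8>\delta$.

Otherwise $N(S)\le\ell/16$. Let $g^*$ be the largest kept index, and encode the label $g$ in unary with $g^*-g+1$ bits. The label sequence uses at most

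$$\sum_g4\cdot2^g(g^*-g+1)\le16N(S)$$

bits. The holder sets use at most $\sum_g|G_g|(b_g+1)\le5N(S)$ bits. Thus $\Pi\le2^{22N(S)}$, and (14) is at least

$$\tfrac78\,2^{-22N(S)}>e^{-16N(S)}\ge\delta.$$

This proves part 1.

**Upper bounds.** Part 2 is Lemma 1. Now let $\delta>0$, so that $\ell\ge1$, and write $\mathcal K=\mathcal K(N,\ell)$. Put $H=\lceil\log_2\log_2(4n)\rceil$.

First run Algorithm 1, which gives error at most $\Delta_H=2n\mathcal K$. Then, for $k=H,\dots,1$, run Algorithm 2 from the current point with bound $\Delta_k$. As its parameters, use the least powers of two satisfying

$$N_{i,k}\ge\max\{1,2^{-k}N_i\},\qquad\ell_k\ge2^k\ell.$$

A nonsingleton admissible set for these parameters has $N(S)\le2\cdot4^k\ell$. By (7), the value of $\mathcal K$ for this phase is at most $5\cdot16^k\mathcal K$. By Lemma 2, we may take $\Delta_{k-1}=(80\cdot16^k\Delta_k\mathcal K/\theta)^{1/2}$. Hence

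$$\frac{\Delta_0}{\mathcal K}\le(2n)^{2^{-H}}\prod_{k\ge1}\big(80\cdot16^k/\theta\big)^{2^{-k}}\le C.$$

The total failure probability is at most $\sum_{k\ge1}\delta^{2^k}\le\delta$. The numbers of calls are at most

$$13N_i+H(6+\lceil\ln n\rceil)\ \text{ to }f_i,\qquad13\sum_iN_i+6nH\ \text{ in total}.\tag{15}$$

Under the hypothesis of part 3, apply this procedure with $\lfloor N_i/26\rfloor$ in place of $N_i$. It then respects the original budgets. By (7), the replacement increases $\mathcal K$ by at most a constant factor. ∎

## Appendix E. Proof of Theorem 2

**Upper bounds.** Algorithm 1 with $N_i=\lceil\sqrt{2P}\,\kappa_i^{1/3}\rceil$ has error at most one, and makes at most $n+\sqrt2P^{3/2}$ calls.

For $\delta>0$, take $N_i=\lceil\Gamma\max\{\sqrt{\kappa_i},(\ell\kappa_i)^{1/3}\}\rceil$ with $\Gamma\ge1$. Then $e_i\le\Gamma^{-2}\min\{1,N_i/\ell\}$, so $\mathcal K\le\Gamma^{-2}$. For a large constant $\Gamma$, the procedure of Appendix D has error at most one with probability at least $1-\delta$. By (15), its cost is

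$$\mathcal O\Big(n\ln\ln(4n)+\sum_i\sqrt{\kappa_i}+\ell^{1/3}P\Big).$$

Use the cheaper of the two methods. For $\delta=0$, note also that $\sum_i\sqrt{\kappa_i}\le P^{3/2}$.

For the lower bound, fix an algorithm that makes at most $T$ calls and has error above one with probability at most $\delta$. We treat the three terms of $Q$ in turn.

**The term $n$.** Take $f_i(x)=\kappa_ix^2/2$ on $\mathbb R$. Add $-s\kappa x$ to one uniformly random component, where $s$ is a random sign. The error is $\kappa(x-s)^2/2$, so success requires the correct sign.

If $T\le n/4$, the modified component is missed with probability at least $3/4$. The algorithm then fails with probability at least $3/8$. Hence $T>n/4$.

**The term $\sum_i\sqrt{\kappa_i}$.** We use a direct sum, as in [8]. Put $N_i=\lfloor\sqrt{c_0\kappa_i/2}\rfloor$. If all $N_i$ vanish, then $\sum_i\sqrt{\kappa_i}\le Cn$ and there is nothing to prove. Otherwise set $R_i^2=N_i/\sum_jN_j$.

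For each $i$ with $N_i\ge1$, take the singleton instance of Appendix D with its random frame, rescaled to radius $R_i$. Its distribution does not depend on the algorithm. Place these instances independently on orthogonal subspaces, and let the remaining components be zero.

Regard all components other than $i$ as part of the algorithm. By Lemma 5, the event that $f_i$ is called at most $N_i$ times and $f_i(\hat x)<2R_i^2$ has probability at most $1/8$. With probability at least $1/2$, the components for which this occurs have total $R_i^2$-weight at most $1/4$.

If $T\le\frac18\sum_iN_i$, the components called more than $N_i$ times have total weight at most $1/8$. Then $F(\hat x)\ge5/4$ with probability at least $1/2$, a contradiction. Together with $T>n/4$, this proves

$$n+\sum_i\sqrt{\kappa_i}\le CT.\tag{16}$$

**The last term.** Put $\ell'=\min\{\ell,P^{3/2}\}$ and $s_i=(\ell'\kappa_i)^{1/3}$. The last term of $Q$ is $T_0=\sum_is_i$, and $p:=\ell'/T_0\le1$. By (16), we may assume $n+6\sum_i\sqrt{\kappa_i}\le T_0/4$.

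Let $G_g=\{i:2^g\le s_i<2^{g+1}\}$, $n_g=|G_g|$ and $g^*=\lfloor\log_2(\ell'/32)\rfloor$. Discard three kinds of groups.

- Groups with $g<0$ contribute at most $n$ to $T_0$.
- Groups with $g>g^*$ have $s_i^2=\ell'\kappa_i/s_i<32\kappa_i$, so they contribute at most $6\sum_i\sqrt{\kappa_i}$.
- Remaining groups with $pn_g<g^*-g+1$ contribute at most $p^{-1}\sum_{g\le g^*}(g^*-g+1)2^{g+1}\le T_0/4$.

The other groups satisfy $\sum_gn_g2^g\ge T_0/4$. In particular $g^*\ge0$, so $\ell'\ge32$. Set $\Lambda_g=n_g8^g/(2T_0)$ and thin the groups. Afterwards $\sum_gn_g2^g\ge T_0/8$.

For each epoch of $G_g$, draw a fresh uniformly random *committee* of $k_g=\lceil pn_g\rceil\le2pn_g$ members. End the epoch when at least $k_g/2$ distinct committee members have been called. The holders are the committee members not called before the ending call, or not called at all if the epoch is unfinished. Their total smoothness is at least $(k_g/2)8^g/\ell'\ge\Lambda_g$.

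Until an epoch ends, the simulated answers do not depend on its committee. Compare with the run in which that epoch never ends. In that run, the first $\lfloor n_g/4\rfloor$ calls to the group meet at most $k_g/4$ committee members in expectation. By Markov's inequality, the epoch ends within these calls with conditional probability at most $1/2$.

Let $T_g$ count the calls to $G_g$. At most $4T_g/n_g$ completed epochs are longer than this. Hence $\mathbb Eb_g\le\frac12\mathbb E(b_g+1)+4\,\mathbb ET_g/n_g$, and so

$$\mathbb E\sum_gn_g(b_g+1)\le8T+2n.$$

Set $X=32(T+n)$ and $\mu_g=n_g/X$. Then $\Pr[\mathcal M\le1]\ge3/4$, and

$$\Xi^3=\frac{(\sum_gn_g2^g)^3}{2T_0X^2}\ge\frac{T_0^2}{1024X^2}.$$

When $\mathcal M\le1$, the unary code for the labels has length at most $\sum_gpn_gb_g\le pX$. Given the committees, the holder sets need at most $2pX$ bits. Thus $\Pi\le2^{3pX+1}$.

Suppose that $X\le T_0/2000$. Then $\Xi^3/3000>1$. By (14), on some fixed instance the algorithm fails with probability at least

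$$2^{-3pX-2}>e^{-\ell'}\ge\delta,$$

a contradiction. Hence $T_0\le C(T+n)\le CT$. Together with (16), this gives $T\ge cQ$. ∎
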